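# Knight's theorem in discrete time, with logarithmic error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that orthogonal martingales with bounded increments can be read off independent Brownian motions, each run at its own predictable quadratic variation, up to a logarithmic error. For $n$ steps in the Euclidean unit ball of $\mathbb R^m$, the error is $O(\min\{m,\log n\}\log(nm))$, uniformly over times and coordinates. This is optimal in every fixed dimension, and within one logarithm of optimal whenever $m$ is polynomial in $n$. The coordinates may be dependent, and their clocks may be random, degenerate and of different orders. As a consequence, every uniformly elliptic martingale with bounded increments has a Brownian representation with error $O(\log n)$, however its covariance fluctuates.

## 1 Introduction

We study the representation of vector-valued martingales by independent Brownian motions with random clocks. Knight (1971) proved that orthogonal *continuous* martingales admit such a representation exactly. This moves all dependence and adaptivity into the clocks, so that time-uniform statements about independent Brownian motions transfer to the martingale.

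Janz, Akhavan and Szepesvári (2026) recently obtained an exact discrete-time counterpart for diagonal transforms of Gaussian noise, and used it to analyse ensemble sampling. They ask what can be done for other noise distributions and suggest strong approximation as a route. They also identify unequal clocks as the difficult case of their exceedance problem.

Without Gaussian noise, some error is unavoidable. The benchmark is the $O(\log n)$ error of Komlós, Major and Tusnády (1975, 1976) for independent summands, extended to vectors by Einmahl (1989) and Zaitsev (1998). These constructions require deterministic clocks, and their constants grow with the dimension. For martingales, Skorokhod embedding allows one random clock (Strassen, 1967), but cannot beat $n^{1/4}$ (Kiefer, 1969). *We show that orthogonality alone gives the logarithmic rate, with a separate random clock for each coordinate, and that arbitrary dimension costs only logarithmic factors.*

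**Table 1.** Brownian representations over $n$ steps in dimension $m$. In the last four rows the increments are bounded, and the failure probability is $1/n$.

| Paper | Process | Clocks | Error |
|---|---|---|---|
| Knight (1971) | continuous, orthogonal | separate, random | $0$ |
| Janz et al. (2026) | diagonal Gaussian transform | separate, random | $0$ |
| Strassen (1967) | scalar martingale | one, random | $\tilde O(n^{1/4})$ |
| Komlós et al. (1975) | i.i.d. scalars | deterministic | $\log n$ |
| Zaitsev (1998) | independent vectors | common, deterministic | $\mathrm{poly}(m)\log n$ |
| this paper | orthogonal martingale | separate, random | $\min\{m,\log n\}\log(nm)$ |

**Technical contributions.** We continue the martingale after time $t$ by an independent Brownian motion, and absorb the increments into this Brownian future one at a time, starting from the last. Suppose that absorbing an increment of variance $\sigma_j^2$ displaces coordinate $j$ by about $\sigma_j^2/s$ at clock distance $s$. Then the displacements add up to a harmonic sum, which is logarithmic.

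The obstacle is that uncorrelated coordinates can be functions of each other. If all coordinates are treated alike, a fast coordinate displaces a slow one by $\sigma_j/s$, and these terms have no logarithmic bound. Our first contribution is to let each coordinate look ahead by an amount proportional to its *standard deviation*. With this choice, an elementary inequality for quadratic forms restores the bound $\sigma_j^2/s$, with no dependence on the dimension.

Summing these bounds leaves two logarithms. Our second contribution removes one when a bounded number of coordinates move in each round. The total displacement is then controlled by squared slopes of the martingale over adaptively chosen windows. We bound these using a self-normalised inequality and the Hardy–Littlewood maximal inequality.

**Proof insight and outlook.** Several ingredients come from central limit theory. Smoothing by a Gaussian future, with the resulting harmonic sum, is used by Bolthausen (1982). Coupling a vector to a Gaussian through its posterior mean follows the stochastic localisation approach of Eldan, Mikulincer and Zhai (2020). Hermite expansions are used for Wasserstein bounds by Bonis (2020), and with localisation by Ruan (2026). These works concern a single time. Here each replacement must control an entire future path, because we do not yet know where the clocks will stop.

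Our coupling looks into the future, so the clocks need not be stopping times for the Brownian motions. This is harmless for statements that hold uniformly over time.

## 2 Notation and problem setting

We write $[n]=\{1,\dots,n\}$, $a\wedge b=\min\{a,b\}$ and $\mu(f)=\int f\,d\mu$. The norm $\|\cdot\|$ is Euclidean, for both vectors and tensors, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. The letters $C,c$ denote positive universal constants that may change between occurrences. Probability spaces are extended when needed.

**Orthogonal martingales.** Fix $n\ge3$. Let $M_t=\sum_{i\le t}\xi_i$, $0\le t\le n$, be a square-integrable $\mathbb R^m$-valued martingale for a filtration $(\mathcal F_t)$. We call $M$ *orthogonal* if
$$\mathbb E[\xi_t\xi_t^\top\mid\mathcal F_{t-1}]=\operatorname{diag}(\sigma_{t,1}^2,\dots,\sigma_{t,m}^2),\qquad \sigma_{t,j}\ge0 .$$
Its *clocks* are $V_{t,j}=\sum_{i\le t}\sigma_{i,j}^2$, which are $\mathcal F_{t-1}$-measurable. For $\kappa\in[m]$, we say that $M$ has *rank at most $\kappa$* if, almost surely, at most $\kappa$ of the $\sigma_{t,j}$ are nonzero in each round. One may always take $\kappa=m$.

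For example, suppose that a learner observes an adaptively chosen set of arms in each round, with conditionally centred and uncorrelated noise. The accumulated noises of the arms form an orthogonal martingale. Another example is
$$\xi_t=\big(\eta_t,\ \epsilon_t(\eta_t^2-\mathbb E\eta_t^2)\big),$$
with $\eta_t$ independent and uniform on $[-\frac12,\frac12]$ and $\epsilon_t\in[0,1]$ any function of $\eta_1,\dots,\eta_{t-1}$. Here the first coordinate determines the second.

## 3 The coupling

We first describe how to absorb one increment, and then iterate.

**One step.** Fix $h\ge1$. Let $\mu$ be a centred law on the unit ball with covariance $\operatorname{diag}(\sigma_k^2)$. Let $\xi\sim\mu$ and let $B$ be an independent standard $m$-dimensional Brownian motion. We construct a new process $B'$. If $\sigma_k=0$, we put $B_k'=B_k$ and $D_k=0$, and omit coordinate $k$ from the vectors below.

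For $r\ge0$, define
$$s_k(r)=h+\sigma_kr,\qquad u_k(r)=\frac1{s_k(r)},\qquad \theta_k(r)=\frac{\xi_k+B_k(s_k(r))}{s_k(r)}. \tag{1}$$
Suppressing $r$, let
$$\Lambda(x)=\exp\Big(\langle\theta,x\rangle-\tfrac12\sum_ku_kx_k^2\Big),\qquad a_k=\frac{\mu(x_k\Lambda)}{\mu(\Lambda)},\qquad R_k=a_k-\frac{\sigma_k^2\theta_k}{1+\sigma_k^2u_k}.$$
Thus $a$ is the posterior mean of $\xi$ given $\theta$, and $R$ is its deviation from the linear estimate. For $s\ge h$, set
$$D_k(s)=(s+\sigma_k^2)\int_s^\infty\frac{R_k\big((z-h)/\sigma_k\big)}{z(z+\sigma_k^2)}\,dz,\qquad B_k'(\sigma_k^2+s)=\xi_k+B_k(s)-D_k(s). \tag{2}$$
The integral converges because $R_k$ has bounded paths. Complete $B'_k$ on $[0,\sigma_k^2+h]$ by an independent Brownian bridge from zero to the value given by (2).

**Lemma 1 (One step is exact).** *The process $B'$ is a standard $m$-dimensional Brownian motion.*

The proof is in Appendix A. For Gaussian $\mu$ the correction $D$ would vanish, and the step would just attach the increment to the path, as in Janz et al. (2026).

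> **Algorithm 1: Backward absorption**
>
> 1. Draw a standard $m$-dimensional Brownian motion $B^{(n)}$, independent of $\mathcal F_n$.
> 2. For $t=n,\dots,1$, let $\mu_t$ be the conditional law of $\xi_t$ given $\mathcal F_{t-1}$. Apply the step to $(\mu_t,\xi_t,B^{(t)})$, with fresh bridges. Call the output $B^{(t-1)}$ and the corrections $D_{t,k}$.
> 3. Return $(W^1,\dots,W^m)=B^{(0)}$.

If $B^{(t)}$ is a Brownian motion independent of $\mathcal F_t$, then Lemma 1 applies conditionally on $\mathcal F_{t-1}$. By backward induction, every $B^{(t)}$ is a standard Brownian motion independent of $\mathcal F_t$. In particular, $W^1,\dots,W^m$ are exactly independent.

**Look-ahead scale.** The following heuristic explains (1). To second order, $R_j$ is a quadratic form in $\theta$ whose coefficients are third moments of $\xi$. A group of coordinates with standard deviation $\sigma_k$ and look-ahead $s_k$ can contribute about $\sigma_j\sigma_k/s_k$ to it. We can afford $\sigma_j^2/s_j$. Imposing this for every pair forces $s_k/\sigma_k$ to be roughly constant. The floor $h$ keeps the higher-order terms small.

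**Current state of the art.** Bounds in the scalar martingale invariance principle, such as those of Haeusler (1984), give polynomial errors. In higher dimensions, one cannot simply index a Gaussian process by all covariance matrices (Monrad and Philipp, 1990). Vector results therefore ask that the accumulated covariance stabilise, or pay for its fluctuations. See Morrow and Philipp (1982) for paths, and Cattaneo, Masini and Underwood (2025), Wu et al. (2026) and Su and Sun (2026) for a fixed time. Separate random clocks with logarithmic error appear in Kurtz (1978), where the process is already built from independent Poisson processes. We know of no earlier logarithmic bound under orthogonality alone.

## 4 Results

Our main theorem, and the bounds showing its sharpness, are the following.

**Theorem 2 (Knight's theorem in discrete time).** *Let $M$ be an orthogonal martingale of rank at most $\kappa$ with $\|\xi_t\|\le1$ almost surely. For every $\delta\in(0,1)$, there are independent standard Brownian motions $W^1,\dots,W^m$ such that, with probability at least $1-\delta$,*
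$$\max_{t\le n}\max_{j\le m}\big|M_{t,j}-W^j(V_{t,j})\big|\le C\min\{\kappa,\log n\}\log(nm/\delta).$$

**Theorem 3 (Lower bounds).**

*(a) For the simple random walk, under any coupling, $\max_{t\le n}|M_t-W(t)|\ge\frac1{10}\log n$ with probability tending to one.*

*(b) If $m$ is a power of two, there are i.i.d. centred increments in $\{-1,1\}^m$ with identity covariance such that, under any coupling, $\max_j|M_{m,j}-W^j(m)|\ge c\sqrt m$ with probability at least $1/2$.*

By scaling, the bound of Theorem 2 is multiplied by $b$ when $\|\xi_t\|\le b$. For coordinates bounded by one, it gives $\sqrt m$ up to logarithms, which matches part (b).

If those coordinates are also conditionally independent, we can reveal them one at a time. This produces a martingale of rank one with $nm$ steps, and the error becomes $C\log(nm/\delta)$. The embedding of Janz et al. (2026) thus extends to bounded diagonal transforms with the optimal error.

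The covariance need not be diagonal.

**Theorem 4 (General random covariance).** *Fix unit vectors $v_1,\dots,v_N\in\mathbb R^d$. Let $M$ be an $\mathbb R^d$-valued martingale with $\|\xi_t\|\le1$ and*
$$\Sigma_t:=\mathbb E[\xi_t\xi_t^\top\mid\mathcal F_{t-1}]=\sum_{i=1}^N\tau_{t,i}v_iv_i^\top$$
*for predictable $\tau_{t,i}\ge0$. For every $\delta\in(0,1)$, there are independent standard Brownian motions such that, with probability at least $1-\delta$,*
$$\max_{t\le n}\Big\|M_t-\sum_{i=1}^Nv_i\,W^i\Big(\sum_{s\le t}\tau_{s,i}\Big)\Big\|\le C_v\log(n/\delta),$$
*where $C_v$ depends only on $v_1,\dots,v_N$. If $\lambda_{\max}(\Sigma_t)\le\varrho\lambda_{\min}(\Sigma_t)$ for all $t$, such a decomposition exists with vectors depending only on $d$ and $\varrho$.*

No convergence or concentration of $\sum_t\Sigma_t$ is assumed. When the matrices $v_iv_i^\top$ are linearly independent, the approximation is a fixed Gaussian field evaluated at the accumulated covariance.

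We record three further consequences. The first removes boundedness.

**Corollary 5 (Unbounded increments).** *Let $M$ be any orthogonal martingale of rank at most $\kappa$, and let $b>0$. The conclusion of Theorem 2 holds with the bound multiplied by $Cb$, and with $\delta$ in the failure probability replaced by*
$$\delta+4b^{-2}\sum_t\mathbb E\big[\|\xi_t\|^2\mathbf 1\{\|\xi_t\|>b\}\big].$$

The second determines, up to logarithms, the rate of strong approximation for bounded increments in Hilbert space, for every covariance spectrum. Götze and Zaitsev (2011) studied this problem for independent summands.

**Corollary 6 (Hilbert space).** *Let $M$ be a martingale in a separable Hilbert space, with $\|\xi_t\|\le1$ and constant conditional covariance $\Sigma$ with eigenvalues $(\lambda_j)$. Put $d_n=\sum_j(n\lambda_j\wedge1)$. There is a Brownian motion $W$ with covariance $\Sigma$ such that*
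$$\mathbb E\max_{t\le n}\|M_t-W(t)\|^2\le Cd_n\log^4n .$$
*For every $\Sigma$ of trace at most one, there are such i.i.d. increments for which the left side is at least $cd_n$ under every coupling.*

The third concerns the exceedance problem that motivated this work.

**Corollary 7 (Exceedance with unequal clocks).** *Suppose that the conclusion of Theorem 2 holds with a bound $\Delta\ge1$, and that all clocks are at most $n$. Fix $z>0$ and $\varrho\ge1$, and let*
$$q=\mathbb P\big(W^1(s)\ge(z+1)\sqrt s\ \text{ for all }s\in[1,2\varrho]\big)>0 .$$
*If $m\ge(8/q)\log((1+\log_2n)/\delta)$, then with probability at least $1-2\delta$,*
$$\frac1m\sum_j\mathbf 1\big\{M_{t,j}\ge z\sqrt{V_{t,j}}\big\}\ge\frac q2$$
*at every $t$ with $\min_jV_{t,j}\ge\Delta^2$ and $\max_jV_{t,j}\le\varrho\min_jV_{t,j}$.*

For Rademacher perturbations, this gives the fixed-direction exceedance guarantee conjectured by Janz et al. (2026), once the clocks exceed $C\log^2(nm/\delta)$.

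## 5 Proof of Theorem 2

Put $\ell=\log(15nm/\delta)$ and run Algorithm 1 with a parameter $h\ge\ell$ chosen below. Proofs omitted from this section are in the appendix.

Define
$$H^{(t)}_j(y)=M_{t,j}+B^{(t)}_j(y-V_{t,j}),\qquad y\ge V_{t,j},$$
$$H_j(y)=\sum_{i\le n}\xi_{i,j}\mathbf 1\{V_{i,j}\le y\}+B_j^{(n)}\big((y-V_{n,j})_+\big),\qquad y\ge0 .$$
Increments of zero conditional variance vanish almost surely, so $H_j(V_{t,j})=M_{t,j}$. Also $H_j^{(0)}=W^j$ and $V_{n,j}\le n$. It therefore suffices to bound $|H^{(0)}_j-H_j|$ on $[0,2n]$. By (2),
$$H_j^{(t)}(y)-H_j^{(t-1)}(y)=D_{t,j}(y-V_{t,j}),\qquad y\ge V_{t,j}+h. \tag{3}$$

For a single step, define the envelope
$$\bar D_j(s)=\int_1^\infty\Big|R_j\Big(\frac{\lambda s-h}{\sigma_j}\Big)\Big|\,\frac{d\lambda}{\lambda^2}, \tag{4}$$
with $\bar D_j=0$ if $\sigma_j=0$. From (2), $|D_j(s')|\le3\bar D_j(s)$ whenever $h\le s\le s'\le s+1$. Write $\bar D_{i,j}$ for the envelope at step $i$, and set
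$$F_{t,j}(x)=\sum_{i>t:\ V_{i,j}\le x-2h}\bar D_{i,j}(x-V_{i,j}).$$

**Lemma 8 (Distant corrections control the error).** *There is an event $\mathcal E$ of probability at least $1-4\delta/5$ on which, for all $0\le t\le n$ and $j\in[m]$:*

*(a) $|H_j^{(t)}(y)-H_j(y)|\le10\sqrt{h\ell}+3F_{t,j}(\lfloor y\rfloor)$ for all $y\ge V_{t,j}$;*

*(b) $|B_j^{(t)}(s)|\le s\sqrt{2\ell/s_0}$ for $s_0\in\{h,n\}$ and all $s\ge s_0$;*

*(c) $\sum_i\xi_{i,j}^2\mathbf 1\{V_{i,j}\in I\}\le4h$ for every interval $I$ of length $h$.*

Fix $j$ and $x\in\{0,\dots,2n\}$, and abbreviate $s_i=x-V_{i,j}$. The intervals $[s_i,s_i+\sigma_{i,j}^2]$ have disjoint interiors and length at most one. Comparison with an integral gives
$$\sum_{i:\,s_i\ge2h}\frac{\sigma_{i,j}^2}{s_i}\le2\log n,\qquad\sum_{i:\,s_i\ge2h}\frac{\sigma_{i,j}^2}{s_i^2}\le\frac2h. \tag{5}$$

**The size of one correction.** Both of our estimates of $R$ rest on the following inequality.

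**Lemma 9 (Quadratic forms).** *For $\xi\sim\mu$ as in Section 3 and any matrix $A$,*
$$\mathbb E\langle\xi,A\xi\rangle^2\le2\sum_{k,l}\sigma_k\sigma_lA_{kl}^2 .$$

*Proof.* Write $A=A'+A''$, where $A'$ keeps the entries with $\sigma_l\le\sigma_k$. Since $\|\xi\|\le1$, we have $|\langle\xi,A\xi\rangle|\le\|A'\xi\|+\|(A'')^\top\xi\|$. Since the covariance is diagonal,
$$\mathbb E\|A'\xi\|^2+\mathbb E\|(A'')^\top\xi\|^2=\sum_{k,l}(\sigma_k\wedge\sigma_l)^2A_{kl}^2 .\qquad\blacksquare$$

The weights $\sigma_k\sigma_l$ match the look-aheads (1), for which $\sigma_ku_k\le1/r$.

**Lemma 10 (Dimension-free moment bound).** *For $2\le p\le h$ and $r>0$, we have $\|R_j(r)\|_p\le Cp\,\sigma_j/r$. Consequently, $\|\bar D_j(s)\|_p\le Cp\,\sigma_j^2/s$ for $s\ge2h$.*

**Lemma 11 (Pathwise bound).** *Whenever $\|\theta\|\le1$,*
$$|R_j|\le C\sum_k\sigma_k(\sigma_j\wedge\sigma_k)(\theta_k^2+u_k).$$

**Slopes over adaptive windows.** Lemma 11 leads to a sum of squared slopes. Keep $j$ and $x$ fixed. Let $\mathcal I$ be the set of pairs $(i,k)$ with $s_i\ge2h$ and $\sigma_{i,j}\sigma_{i,k}>0$. For $(i,k)\in\mathcal I$ and $\lambda\ge1$, put
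$$\alpha_{ik}=\sigma_{i,k}(\sigma_{i,j}\wedge\sigma_{i,k}),\qquad S_{ik}=h+\frac{\sigma_{i,k}}{\sigma_{i,j}}(\lambda s_i-h).$$
These quantities, and membership of $(i,k)$ in $\mathcal I$, are $\mathcal F_{i-1}$-measurable.

Since $S_{ik}\ge\sigma_{i,k}s_i/(2\sigma_{i,j})$, we have $\alpha_{ik}/S_{ik}\le2\sigma_{i,j}^2/s_i$ and $\alpha_{ik}/S_{ik}^2\le4\sigma_{i,j}^2/s_i^2$. Each $i$ occurs in at most $\kappa$ pairs, and $\sum_k\sigma_{i,k}^2\le1$. By (5),
$$\sum_{\mathcal I}\alpha_{ik}\le n,\qquad\sum_{\mathcal I}\frac{\alpha_{ik}}{S_{ik}}\le4\kappa\log n,\qquad\sum_{\mathcal I}\frac{\alpha_{ik}}{S_{ik}^2}\le\frac{8\kappa}h. \tag{6}$$
Define
$$Z_{ik}=H_k(V_{i,k}+S_{ik})-M_{i,k},\qquad G_j(x)=\int_1^\infty\sum_{\mathcal I}\alpha_{ik}\frac{Z_{ik}^2}{S_{ik}^2}\,\frac{d\lambda}{\lambda^2}.$$

**Lemma 12 (Total squared slope).** *We have $\mathbb P(\mathcal E\cap\{G_j(x)>C\kappa\ell\})\le e^{-\ell}$, where $C$ does not depend on $h$.*

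**Putting things together.** We prove the two bounds in the minimum separately, with different values of $h$. Both arguments use a union bound over the pairs $(j,x)$, which costs $(2n+1)me^{-\ell}\le\delta/5$.

*Proof of the bound $C\ell\log n$.* Take $h=p=\ell$. Write $F_{0,j}(x)=\sum_iw_iT_i$, where $w_i=\sigma_{i,j}^2/s_i$ if $s_i\ge2h$ and $w_i=0$ otherwise. Here $T_i=\bar D_{i,j}(s_i)/w_i$ if $w_i>0$, and $T_i=0$ otherwise.

Both $w_i$ and $s_i$ are $\mathcal F_{i-1}$-measurable, so Lemma 10 gives $\mathbb E[T_i^p\mid\mathcal F_{i-1}]\le(Cp)^p$. By Hölder's inequality and (5),
$$\mathbb EF_{0,j}(x)^p\le(2\log n)^{p-1}\,\mathbb E\sum_iw_iT_i^p\le(2Cp\log n)^p .$$
Markov's inequality gives $F_{0,j}(x)\le C\ell\log n$ with probability at least $1-e^{-\ell}$. The union bound and Lemma 8(a) finish the argument.

*Proof of the bound $C\kappa\ell$.* Take $h=K\kappa^2\ell$, where $K\ge9$ is a universal constant to be chosen, and let $\Delta=20\sqrt{h\ell}$. With probability at least $1-\delta$, the event $\mathcal E$ holds and $G_j(x)\le C\kappa\ell$ for all $(j,x)$. On this event we prove, by backward induction on $t$, that
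$$|H_k^{(t)}(y)-H_k(y)|\le\Delta\qquad\text{for all }k\text{ and all }y\in[V_{t,k},2n]. \tag{7}$$

For $t=n$ the left side is zero. Suppose that (7) holds at all times $i>t$, and fix $(j,x)$. In the integral (4) for $\bar D_{i,j}(s_i)$, the vector $\theta$ has entries
$$\theta_{ik}=\big(\xi_{i,k}+B_k^{(i)}(S_{ik})\big)/S_{ik}.$$
By Lemma 8(b), $\theta_{ik}^2\le9\ell/h$. Hence $\|\theta\|^2\le9\kappa\ell/h\le1$, and Lemma 11 applies.

If $S_{ik}>n$, then Lemma 8(b) gives $\theta_{ik}^2\le9\ell/n$. If $S_{ik}\le n$, the induction hypothesis gives $|B_k^{(i)}(S_{ik})-Z_{ik}|\le\Delta$. In both cases,
$$\theta_{ik}^2\le\frac{2Z_{ik}^2+2(\Delta+1)^2}{S_{ik}^2}+\frac{9\ell}n .$$
Insert this into Lemma 11, integrate over $\lambda$, and sum over $i>t$ using (6). This gives
$$F_{t,j}(x)\le C\Big(G_j(x)+\frac{\kappa\Delta^2}h+\ell+\kappa\log n\Big)\le C_1\kappa\ell .$$
Since $\Delta^2/h=400\ell$, the constant $C_1$ does not depend on $K$. Choose $K$ so that $10\sqrt K\ge3C_1$. Then $3F_{t,j}(x)\le10\sqrt{h\ell}$, and Lemma 8(a) proves (7) at time $t$. At $t=0$ we obtain the error bound $\Delta=20\sqrt K\kappa\ell$. $\blacksquare$

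## 6 Conclusions

Up to a logarithmic error, Knight's theorem needs neither continuous paths nor Gaussian noise. The coordinates can be dependent, the clocks can be arbitrary predictable ones, and the dimension enters only through a logarithm.

Three questions remain. We do not know whether the factor $\min\{\kappa,\log n\}$ can be removed. Theorem 4 does not cover singular covariances ranging over infinitely many directions, as in a linear bandit on the sphere. Finally, because of its burn-in, Corollary 7 does not by itself give a regret bound for ensemble sampling with constant regularisation.

## References

- Abbasi-Yadkori, Y., Pál, D. and Szepesvári, Cs. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Bártfai, P. (1966). Die Bestimmung der zu einem wiederkehrenden Prozess gehörenden Verteilungsfunktion aus den mit Fehlern behafteten Daten einer einzigen Realisation. *Studia Sci. Math. Hungar.* 1.
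- Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.* 18.
- Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. *Ann. Probab.* 10.
- Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probab. Theory Related Fields* 178.
- Cattaneo, M. D., Masini, R. P. and Underwood, W. G. (2025). Yurinskii's coupling for martingales. *Ann. Statist.*
- Einmahl, U. (1989). Extensions of results of Komlós, Major, and Tusnády to the multivariate case. *J. Multivariate Anal.* 28.
- Eldan, R., Mikulincer, D. and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.* 48.
- Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* 3.
- Götze, F. and Zaitsev, A. Yu. (2011). Estimates for the rate of strong approximation in Hilbert space. *Siberian Math. J.* 52.
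- Haeusler, E. (1984). An exact rate of convergence in the functional central limit theorem for special martingale difference arrays. *Z. Wahrsch. Verw. Gebiete* 65.
- Hardy, G. H. and Littlewood, J. E. (1930). A maximal theorem with function-theoretic applications. *Acta Math.* 54.
- Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
- Janz, D., Akhavan, A. and Szepesvári, Cs. (2026). Sharp analysis of linear ensemble sampling. arXiv:2602.08026.
- Kiefer, J. (1969). On the deviations in the Skorokhod–Strassen approximation scheme. *Z. Wahrsch. Verw. Gebiete* 13.
- Knight, F. B. (1971). A reduction of continuous square-integrable martingales to Brownian motion. *Lecture Notes in Math.* 190.
- Komlós, J., Major, P. and Tusnády, G. (1975, 1976). An approximation of partial sums of independent RV's, and the sample DF, I and II. *Z. Wahrsch. Verw. Gebiete* 32 and 34.
- Kurtz, T. G. (1978). Strong approximation theorems for density dependent Markov chains. *Stochastic Process. Appl.* 6.
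- Monrad, D. and Philipp, W. (1990). The problem of embedding vector-valued martingales in a Gaussian process. *Theory Probab. Appl.* 35.
- Morrow, G. and Philipp, W. (1982). An almost sure invariance principle for Hilbert space valued martingales. *Trans. Amer. Math. Soc.* 273.
- Motzkin, T. S. and Wasow, W. (1953). On the approximation of linear elliptic differential equations by difference equations with positive coefficients. *J. Math. Phys.* 31.
- Ruan, Y. (2026). Simultaneous coordinate-wise Wasserstein central limit theorem in high dimensions. arXiv:2611.33258.
- Stewart, G. W. (1989). On scaled projections and pseudoinverses. *Linear Algebra Appl.* 112.
- Strassen, V. (1967). Almost sure behavior of sums of independent random variables and martingales. *Proc. Fifth Berkeley Symposium*.
- Su, Z.-Y. and Sun, X. (2026). Optimal high-dimensional martingale CLTs over rectangles. arXiv:2611.27929.
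- Wu, W., Le, D., Kuchibhotla, A. K. and Rinaldo, A. (2026). Berry–Esseen bounds for multivariate martingale difference sequences in the Kolmogorov distance. arXiv:2605.03100.
- Zaitsev, A. Yu. (1998). Multidimensional version of the results of Komlós, Major and Tusnády for vectors with finite exponential moments. *ESAIM Probab. Stat.* 2.
- Zhai, A. (2018). A high-dimensional CLT in $W_2$ distance with near optimal convergence rate. *Probab. Theory Related Fields* 170.

## Organisation of the appendix

Appendices A–D prove the lemmas used for Theorem 2, in their order of appearance. Appendix E proves Theorem 4, Appendix F the corollaries, and Appendix G the lower bounds.

## A Exactness of one step (proof of Lemma 1)

Coordinates with $\sigma_k=0$ are independent of everything else, so assume that there are none. By time inversion, the processes $\tilde B_k(u)=uB_k(1/u)$ are independent standard Brownian motions, and
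$$\theta_k=u_k\xi_k+\tilde B_k(u_k).$$
Use the parameter $w=1/(1+r)\in[0,1]$. Each $u_k$ is smooth in $w$ and increases strictly from $0$ to $1/h$. Let $(\mathcal G_w)$ be the filtration generated by $\theta$.

By the Cameron–Martin formula, the likelihood of $\xi=x$ given the path of $\theta$ up to $w$ is $\Lambda(x)$. Hence $a=\mathbb E[\xi\mid\mathcal G_w]$, which is a martingale. For $w<w'$, the increments of $\theta_k$ and of $\int a_k\,du_k$ therefore have the same $\mathcal G_w$-conditional mean, namely $a_k(w)(u_k(w')-u_k(w))$.

It follows that the innovations $\theta_k-\int_0^w a_k\,du_k$ form a continuous martingale. Its covariation matrix is $\operatorname{diag}(u_k)$, which is deterministic. By Lévy's characterisation, the innovations equal $\beta_k(u_k)$ for independent standard Brownian motions $\beta_k$.

Now regard $\theta_k$, $a_k$ and $R_k$ as functions of their own time $u=u_k$, and set
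$$X_k(u)=\frac{\theta_k(u)}{1+\sigma_k^2u}-\int_0^u\frac{R_k(v)}{1+\sigma_k^2v}\,dv .$$
By the definition of $R_k$,
$$dX_k=\frac{d\theta_k-a_k\,du}{1+\sigma_k^2u}=\frac{d\beta_k}{1+\sigma_k^2u}.$$
So the $X_k$ are independent centred Gaussian processes, with $\mathbb EX_k(u)X_k(u')=u/(1+\sigma_k^2u)$ for $u\le u'$.

Substituting $v=1/z$ shows that $B_k'(\sigma_k^2+s)=(\sigma_k^2+s)X_k(1/s)$ for $s\ge h$. Its covariance at $s\le s'$ is therefore $\sigma_k^2+s$. The $B'_k$ are thus independent and have the Brownian law on $[\sigma_k^2+h,\infty)$. The bridges supply the correct conditional law of the remaining parts. $\blacksquare$

## B Local fluctuations (proof of Lemma 8)

We use two standard bounds. A scalar Brownian motion satisfies $\mathbb P(\sup_{s\le T}|B(s)|\ge a)\le2e^{-a^2/(2T)}$. A martingale $N$ starting at zero, with increments bounded by one and predictable variation at most $T$, satisfies $\mathbb P(\max_i|N_i|\ge a)\le2e^{-a^2/(2T+2a/3)}$ (Freedman, 1975).

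For each $(t,j)$, consider the following statements.

1. $\sup_{s\le4h}|B_j^{(t)}(s)|\le3\sqrt{h\ell}$. This fails with probability at most $2e^{-\ell}$.
2. All partial sums of $\sum_{i>t}\xi_{i,j}\mathbf 1\{V_{i,j}\le V_{t,j}+4h\}$ are at most $4\sqrt{h\ell}$ in absolute value. The indicators are predictable and $h\ge\ell$, so this fails with probability at most $2e^{-\ell}$.
3. Statement (b). By time inversion, this fails with probability at most $4e^{-\ell}$.
4. $\sum_{i>t}\xi_{i,j}^2\mathbf 1\{V_{i,j}\le V_{t,j}+h\}\le3h$. Since $\mathbb E[e^{\xi_{i,j}^2}\mid\mathcal F_{i-1}]\le e^{2\sigma_{i,j}^2}$, this fails with probability at most $e^{-h}\le e^{-\ell}$.

Let $\mathcal E$ be the event that all of them hold. Then $\mathbb P(\mathcal E^c)\le9(n+1)me^{-\ell}\le4\delta/5$. Statement (c) follows from item 4, applied at the first $t\ge1$ with $V_{t,j}\in I$.

For (a), let $t'$ be the largest $i>t$ with $V_{i,j}\le\lfloor y\rfloor-2h$, and let $t'=t$ if there is none. Telescoping (3) gives
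$$|H_j^{(t')}(y)-H_j^{(t)}(y)|\le3F_{t,j}(\lfloor y\rfloor).$$
If $t'=n$, then $H^{(t')}_j(y)=H_j(y)$. Otherwise $V_{t'+1,j}>\lfloor y\rfloor-2h$, so $0\le y-V_{t',j}\le4h$. Item 1 then gives $|H_j^{(t')}(y)-M_{t',j}|\le3\sqrt{h\ell}$. Item 2, together with item 1 at time $n$, gives $|H_j(y)-M_{t',j}|\le7\sqrt{h\ell}$. $\blacksquare$

## C Bounds on the residual (proofs of Lemmas 10 and 11)

Let $Q(x)=\Lambda(x)-1-\langle\theta,x\rangle$ and $L=\mu(\Lambda)$. Since $\mu$ is centred with diagonal covariance, $L=1+\mu(Q)$ and $\mu(x_j\Lambda)=\sigma_j^2\theta_j+\mu(x_jQ)$. Hence
$$R_j=\frac{\mu(x_jQ)-\sigma_j^2\theta_j\,\mu(Q)}{L}+\frac{\sigma_j^4u_j\theta_j}{1+\sigma_j^2u_j}. \tag{8}$$
By Jensen's inequality, $L\ge e^{-1/(2h)}\ge1/2$ for every $\theta$.

*Proof of Lemma 10.* Put $U=\operatorname{diag}(u_k)$ and $z=U^{1/2}x$. Then $\|z\|^2\le1/h$ on the support of $\mu$.

Let $A$ be a tensor of order $q\ge2$, and let $A_{\mathbf i}$ be the matrices obtained by fixing its first $q-2$ indices. Cauchy–Schwarz, Lemma 9 and the bound $\sigma_ku_k\le1/r$ give
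$$\mu\big(\langle A,z^{\otimes q}\rangle^2\big)\le h^{2-q}\sum_{\mathbf i}\mu\big(\langle z,A_{\mathbf i}z\rangle^2\big)\le2h^{2-q}r^{-2}\|A\|^2 .$$
By duality, every $f\in L^2(\mu)$ satisfies
$$\|\mu(fz^{\otimes q})\|\le\sqrt2\,h^{1-q/2}r^{-1}\|f\|_{L^2(\mu)}. \tag{9}$$

Let $\mathbb P_0$ be the law under which $\theta=U^{1/2}g$ with $g$ standard normal. The Hermite generating function gives
$$\mu(fQ)=\sum_{q\ge2}\frac1{q!}\big\langle\mathrm{He}_q(g),\mu(fz^{\otimes q})\big\rangle ,$$
where $\mathrm{He}_q$ is the Hermite tensor of order $q$. The $q$th term lies in the $q$th Wiener chaos and has $L^2$ norm $\|\mu(fz^{\otimes q})\|/\sqrt{q!}$. On that chaos, hypercontractivity states that $\|\cdot\|_p\le(p-1)^{q/2}\|\cdot\|_2$ for $p\ge2$ (Janson, 1997, Chapter 5). By (9), for $2\le p\le2h$,
$$\|\mu(fQ)\|_{L^p(\mathbb P_0)}\le\frac{\sqrt2\,p}r\|f\|_{L^2(\mu)}\sum_{q\ge2}\frac{(p/h)^{q/2-1}}{\sqrt{q!}}\le\frac{Cp}r\|f\|_{L^2(\mu)}. \tag{10}$$

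Now let $p\le h$, and let $Y$ be the numerator of the first fraction in (8). Apply (10) to $f=x_j$ with exponent $p$, and to $f=1$ with exponent $2p$. Since $\|\theta_j\|_{L^{2p}(\mathbb P_0)}\le\sqrt{2p/h}\le\sqrt2$, Hölder's inequality gives $\|Y\|_{L^p(\mathbb P_0)}\le Cp\sigma_j/r$.

The true law of $\theta$ has density $L$ with respect to $\mathbb P_0$. Thus
$$\mathbb E|Y/L|^p=\mathbb E_0\big[L^{1-p}|Y|^p\big]\le2^p\,\mathbb E_0|Y|^p .$$
Under the true law, $\|\theta_j\|_p\le u_j+\sqrt{pu_j}\le2$, so the last term of (8) has $L^p$ norm at most $2\sigma_j/r$. This proves the bound on $R_j$. The bound on $\bar D_j$ follows from (4) by Minkowski's inequality, since $\lambda s-h\ge s/2$. $\blacksquare$

*Proof of Lemma 11.* If $\|\theta\|\le1$, then $|Q(x)|\le C(\langle\theta,x\rangle^2+\sum_ku_kx_k^2)$ on the unit ball. For a set $J$ of coordinates, let
$$Q_J(x)=\Big(\sum_{k\in J}\theta_kx_k\Big)^2+\sum_{k\in J}u_kx_k^2 .$$
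With $J=\{k:\sigma_k\le\sigma_j\}$, we have $|Q|\le C(Q_J+Q_{J^c})$.

The numerator in (8) is $\mu(fQ)$ for $f=x_j-\sigma_j^2\theta_j$. This function satisfies $|f|\le2$ and $\|f\|_{L^2(\mu)}\le2\sigma_j$. The first bound gives
$$\mu(|f|Q_J)\le2\sum_{k\in J}\sigma_k^2(\theta_k^2+u_k).$$
For the other part, use Cauchy–Schwarz, Lemma 9 with a rank-one matrix, and $\|x_k^2\|_{L^2(\mu)}\le\sigma_k$:
$$\mu(|f|Q_{J^c})\le2\sqrt2\,\sigma_j\sum_{k\notin J}\sigma_k(\theta_k^2+u_k).$$
Finally, $L\ge1/2$, and the last term of (8) is at most $\sigma_j^2u_j$ in absolute value. $\blacksquare$

## D Slopes over adaptive windows (proof of Lemma 12)

Fix $\lambda\ge1$. For $(i,k)\in\mathcal I$, put $b_{ik}=\sqrt{\alpha_{ik}}/S_{ik}$ and $I_{ik}=[V_{i,k},V_{i,k}+S_{ik}]$. Let $\mathbf Z\in\mathbb R^{nm}$ have entries $b_{ik}Z_{ik}$. Here and below, entries outside $\mathcal I$ are zero.

**Step 1: a self-normalised bound.** We have $\mathbf Z=\sum_{t\le n}\zeta_t+\zeta_\infty$, where
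$$(\zeta_t)_{ik}=b_{ik}\,\xi_{t,k}\,\mathbf 1\{i<t,\ V_{t,k}\in I_{ik}\},\qquad(\zeta_\infty)_{ik}=b_{ik}B_k^{(n)}\big((V_{i,k}+S_{ik}-V_{n,k})_+\big).$$
The $\zeta_t$ are martingale differences, and $\zeta_\infty$ is centred Gaussian given $\mathcal F_n$. Let
$$\Gamma=\sum_{t\le n}\big(\zeta_t\zeta_t^\top+\mathbb E[\zeta_t\zeta_t^\top\mid\mathcal F_{t-1}]\big)+\mathbb E[\zeta_\infty\zeta_\infty^\top\mid\mathcal F_n].$$
The inequality $e^{y-y^2/2}\le1+y+y^2/2$ holds for all real $y$. As in Bercu and Touati (2008), successive conditioning then gives $\mathbb E\exp(\langle v,\mathbf Z\rangle-\frac12v^\top\Gamma v)\le1$ for every fixed $v$. Integrating over $v\sim\mathcal N(0,I/\kappa)$, as in the method of mixtures (Abbasi-Yadkori et al., 2011), yields
$$\mathbb E\Big[\det(I+\Gamma/\kappa)^{-1/2}\exp\Big(\tfrac12\mathbf Z^\top(\kappa I+\Gamma)^{-1}\mathbf Z\Big)\Big]\le1. \tag{11}$$

**Step 2: the trace.** We work on $\mathcal E$ in this step and the next. Let $\nu_k$ be the sum of Lebesgue measure on $(V_{n,k},\infty)$ and point masses $\xi_{t,k}^2+\sigma_{t,k}^2$ at the points $V_{t,k}$.

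By Lemma 8(c), every interval of length $h$ has $\nu_k$-mass at most $4h+(h+1)+h\le7h$. Hence $\nu_k(I_{ik})\le14S_{ik}$. By (6),
$$\operatorname{tr}\Gamma\le\sum_{\mathcal I}b_{ik}^2\,\nu_k(I_{ik})\le56\kappa\log n .$$

**Step 3: the operator norm.** Given $v\in\mathbb R^{nm}$, put $\phi_k=\sum_i|v_{ik}|b_{ik}\mathbf 1_{I_{ik}}$. At most $\kappa$ coordinates of $\xi_t$ are nonzero, so
$$\langle v,\zeta_t\rangle^2\le\kappa\sum_k\xi_{t,k}^2\,\phi_k(V_{t,k})^2 .$$
The conditional covariances in $\Gamma$ have no cross terms between different $k$. Therefore
$$v^\top\Gamma v\le\kappa\sum_k\int\phi_k^2\,d\nu_k. \tag{12}$$

Fix $k$ and drop it from the notation. Define
$$g(y)=\frac1h\int_{[y-h,y]}\phi\,d\nu,\qquad g^*(y)=\sup_{S>0}\frac1S\int_y^{y+S}g .$$
Cauchy–Schwarz and Fubini's theorem give $\int g^2\le7\int\phi^2d\nu$. The one-sided maximal inequality of Hardy and Littlewood (1930) states that $\int(g^*)^2\le4\int g^2$.

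For every $y\in[V_{i-1},V_i]$, since $S_i\ge h\ge1$,
$$\int_{I_i}\phi\,d\nu\le\int_{V_i}^{V_i+S_i+h}g\le3S_i\,g^*(y).$$
Because $\alpha_i\le V_i-V_{i-1}$, it follows that
$$\sum_ib_i^2\Big(\int_{I_i}\phi\,d\nu\Big)^2\le9\int(g^*)^2\le252\int\phi^2d\nu .$$
Now $\int\phi^2d\nu=\sum_i|v_i|b_i\int_{I_i}\phi\,d\nu$, which is finite. Cauchy–Schwarz and the last display give $\int\phi^2d\nu\le252\sum_iv_i^2$. By (12), $\Gamma\preceq252\kappa I$.

**Step 4: conclusion.** Use Steps 2 and 3 in (11), together with $\log\det(I+\Gamma/\kappa)\le\operatorname{tr}\Gamma/\kappa$. We obtain
$$\mathbb E\big[\mathbf 1_{\mathcal E}\exp\big(\|\mathbf Z\|^2/(506\kappa)\big)\big]\le n^{28}.$$
The variable $G_j(x)$ is the average of $\|\mathbf Z\|^2$ under the probability measure $\lambda^{-2}d\lambda$ on $[1,\infty)$. By Jensen's inequality, it satisfies the same bound. Markov's inequality at the level $506\kappa(28\log n+\ell)$ completes the proof. $\blacksquare$

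## E General random covariance (proof of Theorem 4)

We lift $M$ to an orthogonal martingale in $\mathbb R^N$. Fix $t$ and omit it from the notation. Let $A$ have columns $v_i$, and let $T=\operatorname{diag}(\tau_i)$, so that $\Sigma=ATA^\top$. Put $P=TA^\top\Sigma^+$, where $\Sigma^+$ is the pseudoinverse. With a fresh vector $\varepsilon$ of independent uniform signs, define
$$g=T^{1/2}\varepsilon,\qquad\zeta=g+P(\xi-Ag).$$
Both $\xi$ and $Ag$ lie in the range of $\Sigma$, so $A\zeta=\xi$. Also $P\Sigma P^\top=PAT=TA^\top P^\top$. Hence $\zeta$ is conditionally centred, with conditional covariance
$$P\Sigma P^\top+(I-PA)T(I-PA)^\top=T .$$

It remains to bound $\zeta$ uniformly in $T$. This is the boundedness of scaled pseudoinverses (Stewart, 1989), and we include a short argument. Let $y$ lie in the range of $\Sigma$, and put $w=\Sigma^+y$ and $z=Py=TA^\top w$. Consider the closed cone of vectors $z'$ each of whose nonzero entries has the same sign as the corresponding entry of $z$. Every nonzero $z'$ in this cone satisfies
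$$\langle Az',w\rangle=\sum_{i:\,z_i\ne0}z'_iz_i/\tau_i>0 .$$
So the cone meets $\ker A$ only at zero. By compactness, $\|z'\|\le\chi\|Az'\|$ on the cone for some finite $\chi$. There are finitely many sign patterns, so $\chi$ can be chosen to depend only on $A$. In particular, $\|Py\|\le\chi\|y\|$.

Since $\|g\|^2=\operatorname{tr}\Sigma\le1$, we get $\|\zeta\|\le1+\chi(1+\sqrt N)$. Apply Theorem 2 to $\sum_t\zeta_t$, after rescaling, and multiply by $A$.

The final assertion is the lemma of Motzkin and Wasow (1953). The positive definite matrices of trace one and condition number at most $\varrho$ form a compact subset of the open positive definite cone. Cover this set by finitely many simplices inside that cone, and take for the $v_i$ the unit eigenvectors in a spectral decomposition of each vertex. Every $\Sigma_t$ is then a nonnegative combination of the $v_iv_i^\top$. The nonnegative coefficient vector of least norm is predictable. $\blacksquare$

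## F Proofs of the corollaries

*Proof of Corollary 5.* By scaling, take $b=1$. Put $e_t=\mathbb E[\|\xi_t\|^2\mathbf 1\{\|\xi_t\|>1\}\mid\mathcal F_{t-1}]$ and $\mathcal L=\sum_t\mathbb Ee_t$. Let $\xi_t'$ be $\xi_t\mathbf 1\{\|\xi_t\|\le1\}$ minus its conditional mean.

The conditional covariance of $\xi_t$ exceeds that of $\xi'_t$ by a positive semidefinite matrix of trace at most $2e_t$. Write its spectral decomposition as $\sum_i\gamma_iw_iw_i^\top$, and put $\zeta_t=\sum_i\varepsilon_i\sqrt{\gamma_i}\,w_i$ with fresh independent signs.

The increments $(\xi'_t+\zeta_t)\mathbf 1\{e_t\le1\}$ define an orthogonal martingale of rank at most $\kappa$, and have norm at most $4$. Theorem 2 applies to it. Except with probability $\mathcal L$, all $e_t\le1$, and its clocks are then those of $M$.

The martingale $\sum_t(\xi_t-\xi'_t-\zeta_t)$ has second moment at most $3\mathcal L$. By Doob's inequality, its norm stays below one except with probability $3\mathcal L$. $\blacksquare$

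*Proof of Corollary 6.* Work in an eigenbasis $(e_j)$ of $\Sigma$. Let $J=\{j:n\lambda_j\ge1\}$, so that $|J|\le n\wedge d_n$.

If $J$ is nonempty, apply Theorem 2 to these coordinates with $\delta=n^{-4}$. On the good event their squared error is at most $C|J|\log^4n$. Their maximal error has fourth moment at most $Cn^4$, so by Cauchy–Schwarz the complement contributes at most $C\le Cd_n$. For the remaining coordinates, take fresh independent Brownian motions. By Doob's inequality, they contribute at most $16n\sum_{j\notin J}\lambda_j$. The process $W(t)=\sum_jW^j(t\lambda_j)e_j$ has the required properties.

For the lower bound, let $\xi_t$ equal each of $\pm e_j$ with probability $\lambda_j/2$, and zero otherwise. Then $M_n$ has integer coordinates. A centred normal variable of variance $v$ has expected squared distance at least $c(v\wedge1)$ from $\mathbb Z$. Sum this over $j$, with $v=n\lambda_j$. $\blacksquare$

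*Proof of Corollary 7.* We use a geometric grid, as do Janz et al. (2026). For each integer $0\le i\le\log_2n$, count the indices $j$ with $W^j(s)\ge(z+1)\sqrt s$ throughout $[2^i,2^{i+1}\varrho]$. By Brownian scaling, this count is binomial with parameters $m$ and $q$. By Chernoff's bound, it is below $qm/2$ with probability at most $e^{-qm/8}$. So all counts are at least $qm/2$ with probability at least $1-\delta$.

At any time $t$ as in the statement, one of these intervals contains all the clocks. For every index counted there, $M_{t,j}\ge(z+1)\sqrt{V_{t,j}}-\Delta\ge z\sqrt{V_{t,j}}$. $\blacksquare$

## G Lower bounds (proof of Theorem 3)

Part (a) is classical (Bártfai, 1966). Let $k=\lfloor\frac14\log n\rfloor$ and divide time into $\lfloor n/k\rfloor$ blocks of length $k$. Independently on each block, $W$ increases by at least $2k$ with probability $n^{-1/2+o(1)}$. With probability tending to one, this happens on some block. The walk increases by at most $k$ there, so the error is at least $k/2$ at one of the two endpoints.

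Part (b) adapts the lattice obstruction of Zhai (2018). Let $A$ be an $m\times m$ Hadamard matrix, and let $\xi_t$ be a uniformly chosen column of $A$ with an independent uniform sign. Its covariance is $AA^\top/m=I$. We have $M_m=Az$ for some $z\in\mathbb Z^m$, while $g=A^{-1}W(m)$ is standard normal. Therefore
$$\max_j|M_{m,j}-W^j(m)|^2\ge\frac1m\|A(z-g)\|^2\ge\sum_{i=1}^m\operatorname{dist}(g_i,\mathbb Z)^2 .$$
Choose $c>0$ with $\mathbb P(\operatorname{dist}(g_1,\mathbb Z)<c)\le1/4$. By Markov's inequality, with probability at least $1/2$, at least half of the terms on the right are at least $c^2$. $\blacksquare$
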